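# The Fixed-Point Depth of Non-conflicting Supervisor Synthesis is Determined by Chains of Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how deeply least and greatest fixed points must be nested to solve the supervisory control problem for non-terminating processes. For every $\omega$-regular plant assumption and specification, we characterize the least alternation depth of a modal $\mu$-calculus formula that decides the problem on all finite plants over a fixed alphabet with at least two controllable and two uncontrollable events. The depth is four for GR(1) conditions, and $2(l+k)+1$ for $l\ge1$ Streett and $k\geq1$ Rabin pairs. Both lower bounds persist on plants that have a single controllable event and an uncontrollable event in every state. On these plants, depth two suffices once the non-conflicting requirement is weakened to deadlock-freedom.

## I. Introduction

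*Supervisory control theory* [1] studies how to disable controllable events of a discrete-event plant so that its remaining behavior meets a specification. Thistle and Wonham [2], [3] developed the theory for non-terminating plants. Here the plant comes with a liveness assumption $P$, the specification $S$ is a second $\omega$-regular property, and the supervisor has two duties. It must enforce the implication $P\Rightarrow S$. It must also be *non-conflicting*: whatever has happened so far, the plant must still be able to satisfy $P$.

Majumdar and Schmuck [4] identified this problem as an obliging game [5]. For $l$ Streett pairs and $k$ Rabin pairs they obtain a parity game with $2(l+k)+2$ priorities, and this number is the exponent in their running-time bound. They ask whether a more direct symbolic algorithm could do better. Their model is the formula of [6] for GR(1) conditions, which nests four fixed points where the plain implication needs three. Both papers stress that being non-conflicting is not a property of single traces. This observation, however, does not exclude a formula that is no deeper than the one for the implication.

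The obstacle to a lower bound is the following. Bounds on alternation depth come from parity games in which both players have choices at every priority. The non-conflicting requirement only asks for a path, and no adversary takes part in choosing it. We show that it nevertheless gives the supervisor a choice among *infinitely* many options in a finitely branching plant. The supervisor may let the plant idle along a run that violates $P$, but it must offer a way out, and the place where it does so encodes a natural number. By König's lemma, such numbers can stand in for the lowest priority of a parity game.

The main contribution of this paper is an exact characterization of the necessary depth for all $\omega$-regular $P$ and $S$ (Thm. III.1). The depth is read off from nested loops in an automaton for $P$ and $S$, where a loop violating $P$ counts twice if it is the innermost one. The table gives the least depths for standard conditions, with $l,k\ge1$.

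| Assumption $P$ | Specification $S$ | Implication game | Non-conflicting supervision |
|---|---|---|---|
| Büchi | trivial | $1$ | $2$ |
| generalized Büchi | generalized Büchi | $3$ | $4$ |
| generalized Büchi | Rabin, $k$ pairs | $2k+2$ | $2k+3$ |
| Streett, $l$ pairs | Rabin, $k$ pairs | $2(l+k)+1$ | $2(l+k)+1$ |

Thus the formula of [6] has optimal depth. Among reductions that take a product of the plant with a finite monitor, the number of priorities in [4] can be lowered by exactly one.

Over arbitrary plants, the non-conflicting requirement costs at most one fixed point. This changes for *unstoppable* plants, in which every state has an uncontrollable event, such as the tick of a clock. We characterize the depth for these plants too, from depth three upwards (Thm. III.2). The last column of the table stays the same, even with one controllable event, while the third drops to at most two. Here the cost of being non-conflicting is unbounded.

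Our lower bounds are unconditional. They concern formulas that use predecessor operators and are the same for all plants. They are not bounds on running time.

*Other Related Work:* Bradfield [7] and Arnold [8] proved that the alternation hierarchy is strict, and we use Arnold's diagonal argument. Chains of loops are due to Wagner [9]; see also [10]. For ordinary games, that is, for trivial $P$, Thm. III.1 is essentially known from these works and from the solution of the index problem for game automata [11]. Our contribution is the treatment of runs that violate $P$. The idea of replacing liveness by counters set by unbounded choice goes back to Apt and Olderog [12].

Our upper bounds build on the idea from [5] that the controller proposes a move from which its opponent may deviate. Hausmann and Piterman [13] solve obliging games faster, using nested fixed points with an emptiness check inside. A conditional lower bound on the time to solve Rabin games is given in [14]. We know of no earlier lower bound on depth that is caused by the non-conflicting requirement.

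## II. Preliminaries

*Indices.* An *index* is a pair $(\iota,\kappa)$ of integers with $\iota\in\{0,1\}$ and $\kappa\ge\iota$. It stands for the priorities $\iota,\dots,\kappa$, and its *depth* is their number. The indices $(0,\kappa)$ and $(1,\kappa+1)$ are *dual* to each other.

*Parity Games.* A parity game has countably many positions, one of them initial. Each position has an owner (player 0 or player 1), a priority from a finite set, and a list of successors. A player who cannot move loses. The *value* of an infinite play is the largest priority seen infinitely often, and player 0 wins the play if its value is even. Parity games are determined [15]. A game is *binary* if no position has more than two successors.

*Automata over Infinite Words.* Deterministic automata are finite and complete, and all their states are reachable. A *loop* is the set of states visited by a non-empty closed walk. The *loop of an infinite word* is the set of states that its run visits infinitely often. A Muller automaton declares each loop accepting or rejecting.

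**Proposition II.1** (Wagner [9], see also [10]). *Let $(\iota,\kappa)$ and $(\iota',\kappa')$ be dual. Suppose a deterministic Muller automaton has no loops $L_{\iota'}\subseteq\dots\subseteq L_{\kappa'}$ such that $L_i$ is accepting exactly for even $i$. Then its language is accepted by a deterministic parity automaton of index $(\iota,\kappa)$.*

## III. The Depth of the Supervisor Synthesis Problem

### A. Problem Statement

Fix a finite event alphabet $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}$, a finite set $C$ of *markings*, and $\omega$-regular languages $P,S\subseteq C^\omega$. A word over $C$ is

- *good* if it lies in $P\cap S$,
- *bad* if it lies in $P\setminus S$, and
- *vacuous* if it lies outside $P$.

A *plant* is a deterministic state machine $M=(X,\Sigma,\delta,x_0)$ with partial $\delta$, together with a map $\lambda:X\to C$. Our theorems concern finite plants, but the proofs also use countable ones. A plant is *unstoppable* if some uncontrollable event is defined in every state. An infinite string of $M$ is good, bad or vacuous if its *trace*, the sequence of markings along its path, is.

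A *supervisor* maps each finite string to a set of enabled events that contains $\Sigma_{uc}$. A string of $M$ is *closed-loop* if each of its events is enabled after the preceding prefix.

**Problem 1.** Given $M$, decide whether there is a supervisor such that

1. no infinite closed-loop string is bad, and
2. every finite closed-loop string is a prefix of a good closed-loop string.

If so, we call $M$ *solvable*.

Given the first condition, the second is the non-conflicting requirement. A Streett/Rabin synthesis automaton of [4] is a plant whose markings record membership in the sets of the pairs.

The *implication game* is Problem 1 for the pair $(C^\omega,\overline P\cup S)$. It keeps the first condition and weakens the second to deadlock-freedom.

### B. Fixed-Point Systems

A *system* $\mathcal E$ of index $(\iota,\kappa)$ has finitely many variables, one of which is the output. Each variable $Y$ has a priority between $\iota$ and $\kappa$ and an equation $Y=\varphi_Y$. Right-hand sides are built with binary $\cup$ and $\cap$ from the constants $\emptyset$, $X$ and $\lambda^{-1}(c)$, from variables, and from

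$$\langle\sigma\rangle Y=\{x\mid \delta(x,\sigma)\text{ is defined and lies in }Y\},\qquad [\sigma]Y=X\setminus\langle\sigma\rangle(X\setminus Y).$$

Variables of equal priority are solved simultaneously, as a greatest fixed point for even priority and as a least one for odd priority. Higher priorities are outermost. Systems of depth $d$ correspond to vectorial modal $\mu$-calculus formulas of alternation depth $d$ [16]. We abbreviate

$$\mathrm{Pre}(Y)=\bigcup_{\sigma\in\Sigma}\langle\sigma\rangle Y,\qquad \mathrm{Upre}(Y)=\bigcap_{\sigma\in\Sigma_{uc}}[\sigma]Y .$$

We use the standard *evaluation game* [16], a binary parity game. Its positions pair a state $x$ with a subexpression. Player 0 resolves $\cup$ and $\langle\sigma\rangle$, player 1 resolves $\cap$ and $[\sigma]$, and a variable is replaced by its right-hand side. A constant is a dead end, won by player 0 exactly if it contains $x$. Variable positions carry the priority of the variable, and all others carry $\iota$.

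A state $x$ belongs to the value of $Y$ iff player 0 wins from $(x,Y)$. The system *accepts* $M$ if $x_0$ belongs to the value of the output. It is *correct* on $M$ if it accepts $M$ exactly when $M$ is solvable.

**Remark 1.** Systems subsume product reductions to parity games. Suppose that positions pair a plant state with a state of a fixed finite monitor, and that each move keeps the plant state or follows a transition. Suppose also that owners, priorities and moves depend only on the monitor state, the marking and the set of defined events. One variable for each such triple gives a system with the same priorities. The reduction of [4] has this form. In the same way, a $\mu$-calculus formula evaluated on the game graph that [4] associates with $M$ is a system of the same depth.

### C. Chains of Loops

Let $D=(Q,C,\Delta,q_0)$ be the product of deterministic Muller automata for $P$ and $S$. The loop of a word in $D$ determines whether the word is good, bad or vacuous, and we use the same names for loops. A state is *viable* if a good loop is reachable from it. A loop is viable if its states are.

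**Definition III.1.** A *chain of index $(\iota,\kappa)$* is a sequence $L_\iota\subseteq\dots\subseteq L_\kappa$ of viable loops in which $L_i$ is bad exactly for odd $i$, with one exception: if $\iota=1$, then $L_1$ may be vacuous instead of bad. In this case we call the chain *vacuous*, and otherwise *plain*.

Since a vacuous loop is not bad, it can serve as both $L_1$ and $L_2$.

**Theorem III.1.** *Let $\Sigma$ have at least two controllable and two uncontrollable events. Some system of index $(\iota,\kappa)$ is correct on all finite plants iff $D$ has no chain of the dual index.*

**Theorem III.2.** *Let $\Sigma$ have at least one controllable and two uncontrollable events, and let $d\ge3$. Some system of depth $d$ is correct on all finite unstoppable plants iff $D$ has no vacuous chain of index $(1,d+1)$. For the implication game on unstoppable plants, depth two always suffices.*

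Sec. IV constructs the systems, and Sec. V proves the lower bounds.

## IV. From Chains to Fixed Points

### A. A Parity Monitor

Our systems attach a bit to each letter of a trace. A word over $C\times\{0,1\}$ is *flagged* if infinitely many of its bits are 1.

**Lemma IV.1.** *In each case below there is a deterministic parity automaton $K$ over $C\times\{0,1\}$ with the stated index and the stated behavior on all words whose first component has a viable loop $L$.*

*(a) If $D$ has no chain of index $(0,\kappa-1)$, then $K$ has index $(1,\kappa)$. It accepts iff the word is flagged and $L$ is not bad.*

*(b) If $D$ has no chain of index $(1,\kappa+1)$, then $K$ has index $(0,\kappa)$. It accepts iff the word is flagged and $L$ is not bad, or every loop contained in $L$ is good.*

*(c) If $d\ge3$ and $D$ has no vacuous chain of index $(1,d+1)$, then $K$ has index $(1,d)$. It accepts iff the word is flagged and, in addition, $L$ is not bad or contains no vacuous loop.*

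*Proof.* Extend $D$ to store the last bit. Each of the three conditions is a Muller condition on this automaton. Declare the loops over non-viable states accepting in (b), and rejecting in (a) and (c).

Suppose there is a sequence of loops $L_i'$ as excluded by Prop. II.1, and let $L_i$ be their projections to $D$. By the declaration just made, the first projection is viable, and hence all are. Note that a loop containing a flagged loop is flagged.

▶ (a) The loop $L'_0$ is accepting, so all $L_i'$ are flagged. The $L_i$ form a chain of index $(0,\kappa-1)$.

▶ (b) The loop $L'_1$ is rejecting, so $L_1$ contains a loop $L$ that is not good. Hence each $L'_i$ is accepting iff it is flagged and $L_i$ is not bad. If $\kappa\ge1$, then $L_2'$ is accepting, so it and all later loops are flagged. Thus $L,L_2,\dots,L_{\kappa+1}$ is a chain of index $(1,\kappa+1)$.

▶ (c) The loop $L'_0$ is accepting, so all $L'_i$ are flagged. As $L'_1$ is rejecting, $L_1$ is bad and contains a vacuous loop $L$. Thus $L,L,L_1,\dots,L_{d-1}$ is a vacuous chain of index $(1,d+1)$.

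Each case contradicts its hypothesis, so Prop. II.1 applies. ∎

### B. Arbitrary Plants

**Proposition IV.2.** *If $D$ has no chain of the index dual to $(\iota,\kappa)$, then some system of index $(\iota,\kappa)$ is correct on all plants, finite or not.*

*Proof.* Take $K$ from Lem. IV.1(a) or (b), with initial state $r_0$. Take a nondeterministic Büchi automaton $N$ which has, for every $q\in Q$, a state $b_q$ accepting exactly the words that lead from $q$ into a good loop. Put $\beta(b)=1$ if $b$ is an accepting state of $N$, and $\beta(b)=0$ otherwise.

For states $q$, $b$, $r$ of $D$, $N$, $K$, introduce a variable with the priority of $r$ and the equation

$$Y_{q,b,r}=\bigcup_{c,b'}\Big(\lambda^{-1}(c)\cap\mathrm{Pre}\big(Y_{q',b',r^{\beta(b')}}\big)\cap\mathrm{Upre}\big(Y_{q',b_{q'},r^{1}}\big)\Big).\tag{1}$$

Here $q'=\Delta(q,c)$, and $r^j$ is the successor of $r$ under $(c,j)$. The union ranges over all $c$ for which $q'$ is viable and all $c$-successors $b'$ of $b$. The output is $Y_{q_0,b_{q_0},r_0}$.

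The evaluation game proceeds in rounds. In state $x$, player 0 must choose $c=\lambda(x)$, and she picks $b'$. Player 1 then has two options. He may *follow*, in which case she names the next event, her *proposal*. Or he may *deviate* with an uncontrollable event, which restarts $N$ and sets the bit to 1. An infinite play has a viable loop, and player 0 wins it iff $K$ accepts its trace with these bits.

▶ *Accepted plants are solvable.* Fix a winning strategy of player 0. The supervisor maintains a play of this strategy, and enables $\Sigma_{uc}$ together with her current proposal. If the plant executes the proposal, the supervisor records that player 1 followed. Any other event is uncontrollable and is recorded as a deviation.

Every infinite closed-loop string yields a play accepted by $K$, so it is not bad. Now extend a finite closed-loop string by executing proposals forever. This is possible because player 0 is never stuck. If the resulting play is flagged, then the run of $N$ since its last start is accepting, so the string is good. If it is not flagged, then $K$ accepts it by the second clause of Lem. IV.1(b), and again the string is good.

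▶ *Solvable plants are accepted.* Fix a supervisor solving Problem 1. Player 0 keeps the string of the play closed-loop. Initially and after each deviation, she selects a good closed-loop extension and an accepting run of $N$ on its remaining trace. She plays according to these until the next deviation.

Deviations are uncontrollable, so the string stays closed-loop. Every state of $D$ that occurs is viable, so she is never stuck. An infinite play has infinitely many deviations or ends in an accepting run of $N$, so it is flagged. Its string is closed-loop, so it is not bad. Hence $K$ accepts. ∎

### C. Unstoppable Plants

In an unstoppable plant, the supervisor can always disable everything and wait. It has a reason to intervene only when the run might be vacuous.

We first compute where waiting is safe. Take a nondeterministic Büchi automaton with states $e_q$ accepting exactly the words that lead from $q$ into a bad loop. For each of its states $e$, let

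$$Z_e=\bigcup_{c\in C}\Big(\lambda^{-1}(c)\cap\bigcap_{e'}\mathrm{Upre}(Z_{e'})\Big),\tag{2}$$

where $e'$ ranges over the $c$-successors of $e$. The priority of $Z_e$ is 3 if $e$ is accepting, and 2 otherwise.

In the evaluation game, player 1 chooses an uncontrollable path and a run on its trace. Hence $x$ belongs to $Z_{e_q}$ iff no infinite uncontrollable path from $x$ is bad when $D$ starts in $q$. Disabling all controllable events never deadlocks an unstoppable plant, and no supervisor can remove an uncontrollable path. So (2), with output $Z_{e_{q_0}}$ and priorities lowered by two, decides the implication game on these plants. This proves the last claim of Thm. III.2.

**Proposition IV.3.** *If $d\ge3$ and $D$ has no vacuous chain of index $(1,d+1)$, then some system of index $(1,d)$ is correct on all unstoppable plants.*

*Proof.* Take $K$ from Lem. IV.1(c). Use (2) together with (1), but replace the argument of $\mathrm{Upre}$ in (1) by $W_{q',\emptyset,r^1}$. For $T\subseteq Q$, the new variable $W_{q,T,r}$ has the priority of $r$. If $T$ contains a vacuous loop, its equation is $W_{q,T,r}=Y_{q,b_q,r}$. Otherwise it is

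$$W_{q,T,r}=Z_{e_q}\cap\bigcup_{c}\Big(\lambda^{-1}(c)\cap\mathrm{Upre}\big(W_{q',T\cup\{q'\},r^1}\big)\Big),$$

where again $q'=\Delta(q,c)$ must be viable. Each deviation is thus followed by *waiting rounds*, in which only uncontrollable events occur and all bits are 1. They last until the states of $D$ collected in $T$ include a vacuous loop.

▶ *Accepted plants are solvable.* Define the supervisor as before, except that it enables only $\Sigma_{uc}$ in waiting rounds. An infinite closed-loop string yields a play won by player 0, and there are three cases.

- *The play eventually follows forever.* As $K$ accepts, the play is flagged. So $N$ accepts and the string is good.
- *The play eventually waits forever.* Then $T$ comes to contain the loop of the string, so this loop is not vacuous. Player 1 could have chosen the conjunct $Z_{e_q}$, so the string is not bad. Hence it is good.
- *The play completes infinitely many waiting phases.* From some point on, each set $T$ lies inside the loop of the string. So this loop contains a vacuous loop. As $K$ accepts, the string is not bad.

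This gives the first condition of Problem 1. For the second, extend a finite closed-loop string by proposals in ordinary rounds and by uncontrollable events in waiting rounds. Such events exist because the plant is unstoppable. The extension never deviates, so it falls under one of the first two cases and is good.

▶ *Solvable plants are accepted.* Player 0 plays as before, and selects a new good extension whenever a waiting phase ends. Waiting keeps the string closed-loop, so all states of $D$ that occur are viable. Every uncontrollable continuation is closed-loop and therefore not bad, so she wins if player 1 chooses $Z_{e_q}$. Every other infinite play is flagged and not bad, so $K$ accepts it. ∎

## V. Lower Bounds via Countable Choice

We turn a chain into an encoding of parity games by plants, and then diagonalize. A vacuous $L_1$ cannot represent priority 1 directly, because player 0 loses plays of value 1 while a supervisor may allow vacuous strings. We therefore remove such plays first.

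### A. Removing Plays of Value One

Let $H$ be a binary game of index $(1,\kappa)$ with initial position $p_0$. The game $H^+$ has the following positions for each position $p$ of $H$.

- The *bid* $\hat p$ belongs to player 0, has priority 1, and has the successors $(p,1),(p,2),\dots$.
- The position $(p,0)$ is a dead end of player 0, with priority 1.
- For $n\ge1$, the position $(p,n)$ has the owner and priority of $p$. Each successor $p'$ of $p$ gives it one successor: $(p',n-1)$ if $p$ has priority 1, and $\hat p'$ otherwise.

The initial position is $\hat p_0$. Player 1 still has at most two moves everywhere.

**Lemma V.1.** *No infinite play of $H^+$ has value 1. Player 0 wins $H^+$ iff she wins $H$.*

*Proof.* After a bid, the counter decreases until a priority above 1 occurs. This gives the first claim. Erasing bids and counters maps infinite plays of $H^+$ to plays of $H$ with the same value. A winning strategy in $H^+$ never reaches $(p,0)$, so it induces a winning strategy in $H$.

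Conversely, let $h$ be winning in $H$, and consider a history compliant with $h$ that ends in $p$. The compliant continuations that start at $p$ and consist of positions of priority 1 form a finitely branching tree. This tree has no infinite branch, as $h$ is winning. By König's lemma, these continuations have at most $n$ positions for some $n$. Player 0 bids $n+1$ and otherwise follows $h$. The counter never reaches 0, so she wins $H^+$. ∎

### B. Games as Plants

Fix a chain $L_\iota\subseteq\dots\subseteq L_\kappa$ and a state $q\in L_\iota$. Choose the following words over $C$:

- a word $z$ with $|z|\ge2$ that leads from $q_0$ to $q$;
- for each $i$, a non-empty word $z_i$ that leads from $q$ to $q$ and visits exactly $L_i$;
- an infinite word $g$ that leads from $q$ into a good loop.

Then every word $z\,z_{i_1}\cdots z_{i_n}\,g$ is good, and

$$\text{the loop of } z\,z_{i_1}z_{i_2}\cdots \text{ is } L_{\limsup i_n}.\tag{3}$$

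Let $u_1,u_2$ be uncontrollable events and $a_1,a_2$ controllable ones. A *block $w$* is a path of fresh states, marked by the letters of $w$ and linked by $u_1$. Edges into a block enter its first state, and edges out of it leave its last state. Let $\top$ be the infinite block $g$.

Let $H$ be a binary game of index $(\iota,\kappa)$. Put $H'=H$ if the chain is plain, and $H'=H^+$ if it is vacuous. The plant $R(H)$ starts with a block $z$, which has a $u_1$-edge to the entry of the initial position of $H'$. A position $p$ of $H'$ with priority $i$ contributes the following.

1. Its *entry* is a block $z_\iota$. The entry has a $u_2$-edge to $\top$ and a $u_1$-edge to the *main block* of $p$, a block $z_i$.
2. If player 1 owns $p$, the main block has a $u_j$-edge to the entry of the $j$-th successor of $p$. If there is no successor, it has a $u_1$-edge to $\top$.
3. If player 0 owns $p$ and the chain is plain, the main block has an $a_j$-edge to the entry of the $j$-th successor.
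4. If player 0 owns $p$ and the chain is vacuous, the main block has a $u_1$-edge to a *ray*, an infinite sequence of blocks $z_1$ linked by $u_1$. The $n$-th block of the ray has an $a_1$-edge to the entry of the $j_n$-th successor, if this successor exists. Here $j_1,j_2,\dots$ is a fixed sequence that contains every positive integer infinitely often.

For a vacuous chain, $u_1$ is defined in every state and $a_2$ is not used.

**Lemma V.2.** *Player 0 wins $H$ iff $R(H)$ is solvable.*

*Proof.* By Lem. V.1 we may argue about $H'$. Suppose a string passes through the entries of an infinite play. All its blocks other than $z$ and the main blocks carry the least index $\iota$. So by (3), its loop is $L_i$, where $i$ is the value of the play.

▶ "⇒": Fix a winning strategy. At a position of player 0, the supervisor enables exactly those controllable edges that lead to the successor she chooses. An infinite closed-loop string enters $\top$, or stays on a ray, or passes through a play of even value. In none of these cases is it bad.

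Every finite closed-loop string can be extended into $\top$. Indeed, player 0 never reaches a dead end of her own, a ray offers her chosen successor infinitely often, and every entry has an uncontrollable edge to $\top$. The extension is good.

▶ "⇐": Fix a supervisor solving Problem 1. Player 0 maintains a closed-loop string that tracks the play. Steps from an entry to its main block are uncontrollable, and so are the moves of player 1.

At the end of a main block of her own, she takes a good closed-loop extension. It is infinite, and it cannot stay on a ray because $L_1$ is then vacuous. So it reaches the entry of a successor. She keeps the extension up to this point and moves to that successor.

Thus she is never stuck. An infinite play of value $i$ yields a closed-loop string with loop $L_i$, which is therefore not bad. So either $i$ is even, or the chain is vacuous and $i=1$. Lem. V.1 excludes the latter. ∎

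### C. Diagonalization

**Proposition V.3.** *Suppose $D$ has a chain whose index is dual to that of a system $\mathcal E$. Then $\mathcal E$ is incorrect on some finite plant with events among $a_1,a_2,u_1,u_2$. If the chain is vacuous, this plant can be chosen unstoppable and without $a_2$.*

*Proof.* A *tree* is a plant whose states form a non-empty prefix-closed subset of $\Sigma^*$, with $x_0=\varepsilon$ and $\delta(s,\sigma)=s\sigma$. Two trees *agree up to $n$* if they have the same states of length at most $n$, with the same markings. Unfolding a plant into a tree affects neither solvability nor acceptance by a system.

For a tree $t$, take the evaluation game of $\mathcal E$ on $t$, exchange the players, and shift the priorities by one into the dual index. Call the result $H_t$, and let $\Phi(t)$ be the unfolding of $R(H_t)$. Determinacy and Lem. V.2 give

$$\Phi(t)\text{ is solvable}\iff\mathcal E\text{ does not accept }t.\tag{4}$$

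▶ *The map $\Phi$ has a fixed point.* Let $t$ and $t'$ agree up to $n+1$, where $n\ge0$. A position of $H_t$ reached within $n$ moves involves a state of length at most $n$. Its owner, priority and number of successors are therefore the same in $H_t$ and $H_{t'}$. The same holds for positions reached within $n$ moves in $H_t^+$ and $H_{t'}^+$.

In the unfolding, the entry of a position reached after $n+1$ moves has distance at least $|z|+n+1$ from the root. Hence $\Phi(t)$ and $\Phi(t')$ agree up to $|z|+n\ge n+2$. Moreover, any two images of $\Phi$ agree up to 1.

So the iterates of $\Phi$ converge to a tree $t^*$ with $\Phi(t^*)=t^*$. By (4), $\mathcal E$ is incorrect on $t^*$. Being an image of $\Phi$, this tree satisfies the stated restrictions on events, and it is unstoppable if the chain is vacuous.

▶ *There is a finite counterexample.* A chain of index $(0,\kappa-1)$ is strictly increasing, so none exists for $\kappa>|Q|$. By Prop. IV.2, some system $\mathcal E^*$ is therefore correct on all plants, including infinite ones.

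Consider the trees that satisfy the stated restrictions and are accepted by exactly one of $\mathcal E$ and $\mathcal E^*$. Encode them as labelings of $\Sigma^*$, with an extra label for absent states. This set is definable in monadic second-order logic, and it contains $t^*$. By Rabin's basis theorem, every non-empty definable set of trees contains a tree with finitely many distinct subtrees [15]. Such a tree is the unfolding of a finite plant, on which $\mathcal E$ is incorrect. ∎

Thm. III.1 now follows from Prop. IV.2 and Prop. V.3. For Thm. III.2, Prop. IV.3 gives sufficiency. For necessity, every system of depth $d$ is also one of index $(0,d)$, and the dual of this index is $(1,d+1)$. So Prop. V.3 applies.

**Remark 2.** Thm. III.1 also holds for obliging games. A strong condition $\mathcal S$ and a weak condition $\mathcal W$ correspond to $P=\overline{\mathcal S}\cup\mathcal W$ and $S=\mathcal S$. A game graph, not necessarily bipartite, is a plant in which the events of each state are all controllable or all uncontrollable. On such plants, the supervisor of Prop. IV.2 enables one defined event in each controllable state, so solvability is the existence of a gracious strategy.

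For plain chains, $R(H)$ is already a game graph. For vacuous chains, relabel the edges into and between the blocks of a ray by $a_2$. The supervisor of Lem. V.2 then enables $a_2$ until the chosen successor is offered. The rest of the proof is unchanged, with "game graph" as the restriction in Prop. V.3.

### D. Examples

**Corollary V.4.** *Let $\Sigma$ have at least two controllable and two uncontrollable events.*

*(a) The least depth for Problem 1 exceeds that for the implication game by at most one.*

*(b) The least depths for standard conditions are those in the table of Sec. I.*

*(c) The last column of the table remains exact for unstoppable plants that use a single controllable event.*

*Proof.* ▶ (a) Every plain chain is also a chain for the implication game. By Thm. III.1, if index $(1,\kappa)$ suffices for that game, then $D$ has no chain of index $(0,\kappa-1)$, and the same index suffices for Problem 1. If index $(0,\kappa)$ suffices for that game, then $D$ has no plain chain of index $(1,\kappa+1)$. So it has no chain of index $(0,\kappa+1)$, and index $(1,\kappa+2)$ suffices for Problem 1.

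▶ (b) A system of depth below $d$ fits into either index of depth $d$, after adding two to its priorities if necessary. So if exactly one index of depth $d$ has a chain, the least depth is $d$.

Give each set occurring in $P$ or $S$ its own *mark*, and let a marking be any set of marks. Let $D$ store the last marking. Then all states are viable, and chains correspond to increasing sequences of sets of marks. Write $B$ for the set of Büchi marks of the plant.

A set *satisfies* a pair $(G_i,R_i)$ if it contains $G_i$ but not $R_i$. Such a set is not bad, whether the pair is a Rabin pair of $S$ or a Streett pair of $P$. Hence two members of a chain that are separated by a bad one cannot satisfy the same pair.

- *Row 1.* The sequence $\emptyset,\emptyset$ is a vacuous chain of index $(1,2)$. No set is bad, so there is no chain of index $(0,1)$. For the implication game, $\emptyset$ is a chain of index $(0,0)$, and there is none of index $(1,1)$.
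- *Row 2.* The sequence $\emptyset,\emptyset,B$, followed by the set of all marks, is a vacuous chain of index $(1,4)$. Dropping its first member gives a chain of index $(0,2)$. A set that is not bad but contains a bad set consists of all marks. This excludes chains of index $(0,3)$, and plain chains of index $(1,3)$.
- *Row 3.* Start with $\emptyset,\emptyset,B$ and add $G_1,R_1,\dots,G_k,R_k$ one at a time. This is a vacuous chain of index $(1,2k+3)$, and dropping its first member gives index $(0,2k+1)$. Above a bad member, every member that is not bad satisfies a Rabin pair, so there are at most $k$ of them. This excludes chains of index $(0,2k+2)$, and plain chains of index $(1,2k+2)$.
- *Row 4.* Let $m=l+k$, and number the pairs so that the first belongs to the plant. Start with $\{G_1\},\{G_1\}$ and add $R_1,G_2,R_2,\dots,G_m,R_m$ one at a time. This is a vacuous chain of index $(1,2m+1)$. Replacing its first member by $\emptyset$ makes it plain. Every set that is not bad satisfies one of the $m$ pairs, which excludes chains of index $(0,2m)$.

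▶ (c) In each row, the chain giving the last column is vacuous, so the second claim of Prop. V.3 applies. ∎

Row 2 includes the case of one assumption and one guarantee. By Remark 1, no formula of depth three can replace the four nested fixed points of [6], even in this case.

Working in stages does not help either. Consider a fixed finite sequence of systems of depth at most three, each using earlier results or their complements as constants. Complementation dualizes the index, so all stages fit into the priorities $0,\dots,3$. Together they form one system of index $(0,3)$, which the chain of Row 2 rules out.

### E. Algorithm

Given $P$ and $S$, a synthesis procedure of optimal index is obtained as follows.

1. Build $D$ and determine its chains by inspecting its finitely many loops.
2. Choose an index of least depth whose dual has no chain, and build $K$ as in Lem. IV.1.
3. Evaluate (1) on the plant. If the initial state is not accepted, no supervisor exists.
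4. Otherwise, read off the supervisor from a winning strategy in the evaluation game, as in Prop. IV.2.

The first two steps do not depend on the plant. The third manipulates only sets of plant states, using $\mathrm{Pre}$ and $\mathrm{Upre}$, and does not enumerate control patterns.

We have not tried to minimize the number of variables. Our lower bounds also do not cover symbolic algorithms that use successor operators or select individual states. We leave open whether successor operators can reduce the depth on finite plants.

## References

[1] P. J. Ramadge and W. M. Wonham, "Supervisory control of a class of discrete event processes," *SIAM J. Control Optim.*, vol. 25, 1987.

[2] J. G. Thistle and W. M. Wonham, "Supervision of infinite behavior of discrete-event systems," *SIAM J. Control Optim.*, vol. 32, 1994.

[3] J. G. Thistle, "On control of systems modelled as deterministic Rabin automata," *Discrete Event Dyn. Syst.*, vol. 5, 1995.

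[4] R. Majumdar and A.-K. Schmuck, "Supervisory controller synthesis for non-terminating processes is an obliging game," arXiv:2007.01773; *IEEE Trans. Autom. Control*, vol. 68, 2023.

[5] K. Chatterjee, F. Horn, and C. Löding, "Obliging games," in *CONCUR*, 2010.

[6] R. Majumdar, N. Piterman, and A.-K. Schmuck, "Environmentally-friendly GR(1) synthesis," in *TACAS*, 2019.

[7] J. C. Bradfield, "The modal mu-calculus alternation hierarchy is strict," *Theor. Comput. Sci.*, vol. 195, 1998.

[8] A. Arnold, "The $\mu$-calculus alternation-depth hierarchy is strict on binary trees," *RAIRO Theor. Inform. Appl.*, vol. 33, 1999.

[9] K. Wagner, "On $\omega$-regular sets," *Inf. Control*, vol. 43, 1979.

[10] D. Niwiński and I. Walukiewicz, "Relating hierarchies of word and tree automata," in *STACS*, 1998.

[11] A. Facchini, F. Murlak, and M. Skrzypczak, "Index problems for game automata," *ACM Trans. Comput. Log.*, vol. 17, 2016.

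[12] K. R. Apt and E.-R. Olderog, "Proof rules and transformations dealing with fairness," *Sci. Comput. Program.*, vol. 3, 1983.

[13] D. Hausmann and N. Piterman, "Faster and smaller solutions of obliging games," in *CONCUR*, 2024.

[14] A. Casares, M. Pilipczuk, M. Pilipczuk, U. S. Souza, and K. S. Thejaswini, "Simple and tight complexity lower bounds for solving Rabin games," arXiv:2310.20433.

[15] W. Thomas, "Languages, automata, and logic," in *Handbook of Formal Languages*, vol. 3. Springer, 1997.

[16] A. Arnold and D. Niwiński, *Rudiments of $\mu$-Calculus*. North-Holland, 2001.
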